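\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\title{An integral test for universal codes\\ in Markovian predictive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomura and Fujiwara proved that one universal code, used as a betting strategy, forces the law of large numbers for finite strings against every Forecaster who follows a positive Markov kernel on a finite alphabet. We determine which rates of convergence any single code can force, among error bounds $\psi(n)/\sqrt n$ with $\psi(t)\uparrow\infty$ and $t^{-1/6}\psi(t)$ nonincreasing. For the $d$-dimensional class of $k$th-order kernels, the best bound for a string of length at most $k+1$ is $\psi(n)^2=d\log n+O(1)$, in units of the asymptotic standard deviation. For longer strings the answer is an integral test, with threshold $d\log n+3\log\log n+2\log\log\log n$. We prove such a test for every subclass of kernels; for a single kernel it is Kolmogorov's test. The optimal coefficient of $\log n$ is the packing dimension of the subclass.
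\end{abstract}

%==================================================================
\section{Introduction}
%==================================================================

In game-theoretic probability \cite{SV}, one proves a limit theorem by exhibiting a bettor who becomes arbitrarily rich whenever its conclusion fails. Nomura and Fujiwara \cite{NF} showed that, for Markov chains, such a bettor can be built from a universal code. We ask how strong a law of large numbers can be obtained in this way. We first describe their setting.

Fix an alphabet $\Omega$ with $A\ge2$ letters, $A$ finite. We write $\omega_1^n$ for the first $n$ letters of $\omega\in\Omega^\infty$, $|x|$ for the length of a string $x$, and $\Gamma_x$ for the set of infinite sequences that begin with $x$. For a measure $Q$ we abbreviate $Q(\Gamma_x)$ to $Q(x)$. Logarithms are natural.

For $k\ge0$, let $\cM_k$ be the set of $k$th-order Markov kernels on $\Omega$ with positive entries. We regard it as a bounded open convex subset of $\mathbb R^d$, where
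\[ d:=A^k(A-1). \]
Each $M\in\cM_k$ determines a stationary measure $P_M$ and the following game.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Markovian predictive game with kernel $M$}\\
\textbf{Players}: Forecaster, Skeptic, Reality.\\
\textbf{Protocol}: $K_0=1$. In rounds $n=1,2,\dots$:\\
\hspace*{1.5em}Forecaster quotes $p_n=P_M(\,\cdot\mid\omega_1^{n-1})$.\\
\hspace*{1.5em}Skeptic chooses $\alpha_n\in\mathbb R^\Omega$.\\
\hspace*{1.5em}Reality chooses $\omega_n\in\Omega$.\\
\hspace*{1.5em}$K_n:=K_{n-1}\{1+\alpha_n(\omega_n)-\sum_b\alpha_n(b)p_n(b)\}$.
\end{minipage}}
\end{center}

In \cite{NF} the first $k$ forecasts are arbitrary positive distributions. This changes the capitals considered below only by a bounded factor.

By a \emph{code} we mean a probability measure $Q$ on $\Omega^\infty$ with $Q(x)>0$ for all strings $x$. No computability is required. Skeptic uses $Q$ by choosing $\alpha_n(b)=Q(b\mid\omega_1^{n-1})/p_n(b)$, and the capital is then
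\[ K_n^M=\frac{Q(\omega_1^n)}{P_M(\omega_1^n)}. \]
Let $S_n(a)$ count the occurrences of a string $a$ in $\omega_1^n$.

\begin{thm}[Nomura and Fujiwara \cite{NF}]\label{thm:NF}
For every $k$ and $M\in\cM_k$, the Lempel--Ziv code has unbounded capital on every sequence for which $S_n(a)/n\not\to P_M(a)$ for some string $a$.
\end{thm}

They state the theorem with $K_n\to\infty$, which is obtained from unbounded capital by setting gains aside. We work with unbounded capital throughout. The point of Theorem \ref{thm:NF} for us is that the code does not depend on $M$.

To discuss rates, fix a string $a$ of length $\ell\ge1$ and put
\[
X_n^M:=\frac{S_n(a)-nP_M(a)}{\sigma_M},\qquad
\sigma_M^2:=\lim_{n\to\infty}\frac1n\operatorname{Var}_{P_M}S_n(a)>0 .
\]
An \emph{envelope} is an unbounded nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ such that $t^{-1/6}\psi(t)$ is nonincreasing. Only large $t$ will matter, so we specify envelopes only there. We say that $Q$ \emph{forces $\psi$ against $M$} if every $\omega\in\Omega^\infty$ with $\sup_nK_n^M<\infty$ satisfies
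\[ |X_n^M|\le\sqrt n\,\psi(n)\quad\text{for all large }n. \]

Two kinds of results are known. The first concerns a fixed Forecaster. For a fair coin, $\psi$ can be forced exactly when Kolmogorov's integral
\begin{equation}\label{eq:Kol}
\int_1^\infty\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t
\end{equation}
converges \cite{Erdos}. Sasai, Miyabe and Takemura \cite{SMT} gave a game-theoretic proof, valid for a wide class of martingales; see also \cite{SaMT,AR}. These strategies concentrate their prior near the announced odds, so their codes change with the Forecaster.

The second kind concerns particular universal codes. For coin tossing, Kumon, Takemura and Takeuchi \cite[Theorem 4.2]{KTT} showed that a beta mixture has bounded capital exactly when $(X_n^M)^2/n-\log n$ is bounded above. Markov mixtures are studied in \cite{TKT}, and \cite[Appendix C]{NF} finds the threshold $(A-1)\log n$ for the Lynch--Davisson code.

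Rissanen's bound $\frac d2\log n$ on redundancy \cite{Ris} and its counterpart for individual sequences \cite{WMF} suggest that $\psi(n)^2\approx d\log n$ is the limit for all codes. Those bounds concern codelengths, however. To defeat a code, Reality must make infinitely many large deviations while keeping the capital bounded at every intermediate time. Our first result confirms the leading term and gives the exact criterion, which depends on the length of the string.

\begin{thm}\label{thm:full}
Let $k\ge0$, let $a$ be a string of length $\ell\ge1$, and let $\psi$ be an envelope. There is a code that forces $\psi$ against every $M\in\cM_k$ if and only if
\begin{align}
\sup_{t\ge1}\;t^{d/2}e^{-\psi(t)^2/2}&<\infty &&\text{when }\ell\le k+1,\label{eq:short}\\
\int_1^\infty t^{d/2}\,\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t&<\infty &&\text{when }\ell\ge k+2.\label{eq:long}
\end{align}
If the condition fails, then for every code the set of $M\in\cM_k$ against which it forces $\psi$ is Lebesgue null and meager.
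\end{thm}

Thus $\psi(t)^2=d\log t$ can be forced for short strings. For long strings,
\[ \psi(t)^2=d\log t+3\log\log t+(2+\varepsilon)\log\log\log t \]
can be forced if and only if $\varepsilon>0$. The reason for the difference is that a wrong frequency of a short string can be explained by another kernel in $\cM_k$, for which the code must reserve probability anyway. A wrong frequency of a long string may point outside $\cM_k$, and we shall see that each time scale then needs its own share of probability.

Our second result treats an arbitrary class of Forecasters. For $\Theta\subset\cM_k$, let $N(\Theta,\delta)$ be the largest size of a $\delta$-separated subset of $\Theta$, that is, one with mutual distances at least $\delta$. Put
\[
J(\Theta,\psi):=\int_1^\infty N(\Theta,t^{-1/2})\,\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t .
\]

\begin{thm}\label{thm:test}
Let $a$ have length $\ell\ge k+2$, let $\psi$ be an envelope, and let $\Theta$ be any subset of $\cM_k$. There is a code that forces $\psi$ against every $M\in\Theta$ if and only if $\Theta$ is a countable union of sets $\Theta_p$ with $J(\Theta_p,\psi)<\infty$.
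\end{thm}

When $\Theta$ is a single point, $J$ is the integral \eqref{eq:Kol}. The packing number in $J$ is therefore the exact price of universality. A criterion of similar shape, with packing numbers and countable decompositions, was found by Khoshnevisan, Levin and M\'endez-Hern\'andez \cite{KLM} for a different problem, the exceptional times of dynamical random walks. The sufficiency half of Theorem \ref{thm:test} adapts the method of mixtures \cite{RS,SMT}. Most of our work goes into the necessity half.

Section 2 introduces tilted kernels and states two lemmas about them, whose proofs are in Appendix \ref{app}. Section 3 proves the two theorems. Section 4 applies them to all strings at once, to the Lynch--Davisson code, and to packing dimension. Section 5 lists what remains open.

%==================================================================
\section{Preliminaries}
%==================================================================

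The order $k$, the string $a$ and the envelope $\psi$ are fixed from now on. The letters $c,C$ denote positive constants that may change from line to line. They are uniform over the relatively compact subset of $\cM_k$ under discussion and never depend on time or on $\omega$.

\subsection{Tilted kernels}

Let $r:=\max\{k,\ell-1,1\}$. Let $f:\Omega^{r+1}\to\{0,1\}$ be the indicator of the blocks that end with $a$, and let $\bS_n:=(S_n(w))_{w\in\Omega^{r+1}}$. For a positive $r$th-order kernel $L$ and $h\in\mathbb R$, define
\begin{equation}\label{eq:tilt}
L_h(b\mid s):=L(b\mid s)\,e^{hf(sb)-\Lambda}\,\frac{v(s_2\cdots s_rb)}{v(s)},\qquad s\in\Omega^r,\ b\in\Omega .
\end{equation}
By the Perron--Frobenius theorem there is exactly one number $\Lambda=\Lambda(L,h)$ and, up to scaling, one positive function $v$ for which $L_h$ is a kernel.

We regard $M\in\cM_k$ as an $r$th-order kernel. Let $P_{M,u}$ be the stationary measure of $M_{u/\sigma_M}$, and let
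\[ \xi(M,u):=(P_{M,u}(w))_{w\in\Omega^{r+1}} . \]
Thus $P_{M,0}=P_M$. If $\ell\le k+1$, then $M_h$ again belongs to $\cM_k$.

\begin{lem}\label{lem:tilt}
Let $\Theta$ be relatively compact in $\cM_k$. For $M,M'\in\Theta$, $|u|\le1$, $n\ge1$, $y>0$ and $\omega\in\Omega^\infty$, the following hold.
\begin{enumerate}[\rm(a)]
\item $\displaystyle\Bigl|\log\frac{P_{M,u}(\omega_1^n)}{P_M(\omega_1^n)}-uX_n^M+\frac{nu^2}2\Bigr|\le C(|u|+n|u|^3)$.
\item The Hessian of $M\mapsto\log P_{M,u}(\omega_1^n)$ has norm at most $Cn$.
\item $\displaystyle\Bigl|\log\frac{P_{M'}(\omega_1^n)}{P_M(\omega_1^n)}\Bigr|\le C|M-M'|\bigl(1+|\bS_n-n\xi(M,0)|+n|M-M'|\bigr)$.
\item $P_{M,u}\bigl(\max_{m\le n}|\bS_m-m\xi(M,u)|>y\sqrt n\bigr)\le Ce^{-cy^2}$.
\item $|X_n^M-nu|\le C\bigl(1+nu^2+|\bS_n-n\xi(M,u)|\bigr)$.
\end{enumerate}
\end{lem}

The next lemma is the source of the difference between short and long strings. For a long string, the block frequencies reveal both the kernel and the tilt.

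\begin{lem}\label{lem:ident}
Let $\Theta$ be relatively compact in $\cM_k$. There is $u_0>0$ with the following property. If $M,M'\in\Theta$ and $|u|,|u'|\le u_0$, and if $u=u'$ or $\ell\ge k+2$, then
\[ |M-M'|+|u-u'|\le C\,|\xi(M,u)-\xi(M',u')| . \]
\end{lem}

\subsection{A discrete time scale}

Define
\[ n_1:=1,\qquad \psi_i:=\psi(n_i),\qquad n_{i+1}:=\lceil n_i(1+1/\psi_i)\rceil . \]
Then $n_{i+1}\le2n_i$, and since $\psi$ is an envelope,
\begin{equation}\label{eq:reg}
\psi_i\le Cn_i^{1/6},\qquad \psi_i\le\psi_j\le(n_j/n_i)^{1/6}\psi_i\quad(i\le j).
\end{equation}
A comparison of volumes gives
\begin{equation}\label{eq:doubling}
N(\Theta,\delta/y)\le Cy^dN(\Theta,\delta)\qquad(y\ge1).
\end{equation}
Hence $N(\Theta,t^{-1/2})$ varies by a bounded factor on $[n_i,n_{i+1}]$. The integral of $\psi(t)/t$ over this interval lies between $c$ and $C$. As $e^{-\psi^2/2}$ is monotone, it follows that
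\begin{equation}\label{eq:sum}
J(\Theta,\psi)<\infty\iff\sum_iN(\Theta,n_i^{-1/2})\,e^{-\psi_i^2/2}<\infty .
\end{equation}

%==================================================================
\section{Proofs of Theorems \ref{thm:full} and \ref{thm:test}}
%==================================================================

\subsection{Two codes for Skeptic}

A countable mixture of codes with positive weights dominates a multiple of each component. It therefore forces whatever any component forces.

\begin{lem}\label{lem:suff}
For any $\ell$, if $J(\Theta,\psi)<\infty$, then some code forces $\psi$ against every $M\in\Theta$.
\end{lem}

\begin{proof}
By mixing, we may assume that $\Theta$ is nonempty and relatively compact in $\cM_k$. Divide $\mathbb R^d$ into cubes of side $n_i^{-1/2}$, and let $V_i$ be the set of vertices of the cubes that meet $\Theta$. Then $|V_i|\le CN(\Theta,n_i^{-1/2})$. For $i\ge i_0$, say, these cubes lie in a fixed compact subset of $\cM_k$. By \eqref{eq:sum} there are positive $g_i\to\infty$ with $\sum_ig_i|V_i|e^{-\psi_i^2/2}<\infty$. Let $Q$ be the normalization of
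\[
\sum_{i\ge i_0}g_ie^{-\psi_i^2/2}\sum_{M'\in V_i}\bigl(P_{M',\,\psi_i/\sqrt{n_i}}+P_{M',\,-\psi_i/\sqrt{n_i}}\bigr).
\]

Suppose that $M\in\Theta$ and $|X_n^M|>\sqrt n\,\psi(n)$, where $n_i\le n<n_{i+1}$ and $i$ is large. Let $u=\pm\psi_i/\sqrt{n_i}$ have the sign of $X_n^M$. The number $z:=|u|\sqrt n$ satisfies $0\le z-\psi_i\le1/2$. By Lemma \ref{lem:tilt}(a) and \eqref{eq:reg},
\[
\log\frac{P_{M,u}(\omega_1^n)}{P_M(\omega_1^n)}\ge z\psi_i-\frac{z^2}2-C\ge\frac{\psi_i^2}2-C .
\]
Write $M$ as a convex combination of the vertices of its cube, and expand $\log P_{M',u}(\omega_1^n)$ around $M'=M$. The linear terms average to zero. By Lemma \ref{lem:tilt}(b), some vertex $M'$ therefore has $P_{M',u}(\omega_1^n)\ge cP_{M,u}(\omega_1^n)$. Thus $K_n^M\ge cg_i$, and infinitely many such $n$ make the capital unbounded.
\end{proof}

At the critical envelope $\sqrt{d\log t}$, a uniform mixture over $\cM_k$ is guaranteed only a capital of order one at a violation. The next code remembers earlier violations and increases the weight of the kernels that suffered them.

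\begin{lem}\label{lem:critical}
If $\ell\le k+1$, there is one code that forces every envelope satisfying \eqref{eq:short} against every $M\in\cM_k$.
\end{lem}

\begin{proof}
Put
\[
D_j^M:=\Bigl\{\max_{n\le2^j}|X_n^M|>2^{j/2}j^{1/3}\Bigr\},\qquad \Phi_M:=1+\sum_{j\ge1}\one_{D_j^M}.
\]
By Lemma \ref{lem:tilt}(d),(e), $P_M(D_j^M)\le C\exp(-cj^{2/3})$. So the expectation $\mathbb E_M\Phi_M$ under $P_M$ is bounded on compact subsets of $\cM_k$. Define
\[
Q(x):=\frac1{\operatorname{vol}\cM_k}\int_{\cM_k}\frac{\mathbb E_M[\Phi_M\one_{\Gamma_x}]}{\mathbb E_M\Phi_M}\,dM .
\]

Fix $M$ and $\omega$ with $|X_n^M|>\sqrt n\,\psi(n)$ for infinitely many $n$, and take all constants on a fixed compact neighborhood of $M$. Condition \eqref{eq:short} gives $\psi(n)\ge c\sqrt{\log n}$, so $\omega\in D_j^M$ for infinitely many $j$. Each of these memberships is a strict inequality that involves finitely many letters and is continuous in $M$. Hence, given $\kappa>0$, there are a neighborhood $U$ of $M$ and a prefix $x$ of $\omega$ such that $\Phi_{M'}\ge\kappa$ on $\Gamma_x$ for all $M'\in U$.

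Let $n>|x|$ be a time of violation, and let $u=\pm\psi(n)/\sqrt n$ have the sign of $X_n^M$. The kernel $M^*:=M_{u/\sigma_M}$ belongs to $\cM_k$. If $n$ is large, the ball of radius $n^{-1/2}$ around $M^*$ lies in $U$. By symmetry and Lemma \ref{lem:tilt}(b), the average of $\log P_{M'}(\omega_1^n)$ over this ball is at least $\log P_{M^*}(\omega_1^n)-C$. Jensen's inequality, Lemma \ref{lem:tilt}(a) and \eqref{eq:short} now give
\[
Q(\omega_1^n)\ge c\kappa\,n^{-d/2}P_{M,u}(\omega_1^n)\ge c\kappa\,n^{-d/2}e^{\psi(n)^2/2}P_M(\omega_1^n)\ge c\kappa\,P_M(\omega_1^n).
\]
The constant $c$ does not depend on $\kappa$, so the capital is unbounded.
\end{proof}

\subsection{The cost of one time scale}

For the lower bounds, fix an arbitrary code $Q$. Given a string $x$, define on $\Gamma_x$ the stopping time
\[ \tau_M:=\inf\{m\ge|x|:K_m^M\ge2\}. \]
A nonempty relatively compact set $\Theta\subset\cM_k$ is a \emph{trap} if there are a string $x$ and $\varepsilon\in(0,1)$ such that, for all $M\in\Theta$,
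\begin{enumerate}[(T1)]
\item $Q(x)/P_M(x)\le2-2\varepsilon$;
\item if $\omega\in\Gamma_x$, $n>|x|$ and $X_n^M>\sqrt n\,\psi(n)$, then $\tau_M\le n$.
\end{enumerate}

\begin{lem}\label{lem:trap}
The set of kernels against which $Q$ forces $\psi$ is covered by countably many traps.
\end{lem}

\begin{proof}
Let $Q$ force $\psi$ against $M$. Suppose that (T2) fails for every $x$ with $Q(x)/P_M(x)<2$. Each such $x$ then has a proper extension that ends in a violation and along which the capital stays below $2$. Starting from the empty string and iterating, we get a sequence with bounded capital and infinitely many violations. This is impossible, so $M$ satisfies (T1) and (T2) for some $x$ and some rational $\varepsilon$. Classify the kernels by $x$, by $\varepsilon$, and by a positive rational lower bound for their entries.
\end{proof}

Fix a trap $\Theta$ with its $x$ and $\varepsilon$, and write $N(\delta):=N(\Theta,\delta)$. We shall let Reality draw her moves from tilted kernels and count the probability that $Q$ must spend in order to satisfy (T2).

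Let
\[ E_M^0:=\Bigl\{\omega\in\Gamma_x:\sup_{m\ge|x|}K_m^M\le2-\varepsilon\Bigr\},\qquad \eta:=\frac\varepsilon4\inf_{M\in\Theta}P_M(x)>0 . \]
The capital is a nonnegative $P_M$-martingale. Ville's maximal inequality and (T1) give $P_M(E_M^0)\ge P_M(x)\,\varepsilon/(2-\varepsilon)\ge2\eta$.

Apply Lemma \ref{lem:tilt}(d) on each range $2^{-p-1}n<m\le2^{-p}n$, $p\ge0$. The $P_{M,u}$-probability that
\begin{equation}\label{eq:typical}
|\bS_m/m-\xi(M,u)|\le B\,m^{-5/8}n^{1/8}
\end{equation}
fails for some $1\le m\le n$ is at most $C\sum_p\exp(-cB^22^{p/4})$. Fix $B$ so that this is at most $\eta/4$. Next put
\[ u_i:=\frac{\psi_i+B'}{\sqrt{n_i}},\qquad m_i:=\lceil n_i/\psi_i^3\rceil . \]
Since $n_iu_i^2=o(\sqrt{n_i})$, Lemma \ref{lem:tilt}(e) lets us fix $B'>0$ so that, for large $i$, inequality \eqref{eq:typical} with $m=n=n_i$ and $u=u_i$ implies $X_{n_i}^M>\sqrt{n_i}\,\psi_i$. Note that $m_i\to\infty$ and $m_iu_i^2\to0$. From now on only sufficiently large indices are considered; in particular $m_i>|x|$.

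Our construction depends on two choices, to be made later:
\begin{itemize}
\item measurable sets $E_M\subset E_M^0$ with $P_M(E_M)\ge\eta$, for $M\in\Theta$;
\item $n_i^{-1/2}$-separated sets $F_i\subset\Theta$.
\end{itemize}
For $M\in F_i$, let $G(M,i)$ be the set of $\omega$ such that
\begin{enumerate}[(G1)]
\item $\omega_1^{m_i}$ is a prefix of some element of $E_M$;
\item $\tau_M\le n_i$;
\item \eqref{eq:typical} holds with $u=u_i$ and $n=n_i$ for all $1\le m\le\tau_M$.
\end{enumerate}
Condition (G1) implies $\omega\in\Gamma_x$ and $\tau_M>m_i$. Split $G(M,i)$ into a \emph{late} part $G^+(M,i)$, where $\tau_M>n_i/4$, and the remaining \emph{early} part $G^-(M,i)$. Each part is a disjoint union of cylinders over strings $\omega_1^{\tau_M}$, of length at most $n_i$. Define the function
\[
W_i:=\sum_{M\in F_i}\Bigl(\one_{G^+(M,i)}+e^{-\psi_i^2/9}\,\one_{G^-(M,i)}\Bigr).
\]

\begin{lem}\label{lem:mass}
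We have $\int W_i\,dQ\ge c\,|F_i|\,e^{-\psi_i^2/2}$.
\end{lem}

\begin{proof}
Let $M\in F_i$. Since $m_iu_i^2\to0$, Lemma \ref{lem:tilt}(a),(d),(e) shows that the ratio $P_{M,u_i}(\omega_1^{m_i})/P_M(\omega_1^{m_i})$ tends to $1$ in $P_M$-probability, uniformly in $M$. The event (G1) depends only on $\omega_1^{m_i}$ and contains $E_M$, so its $P_{M,u_i}$-probability is at least $3\eta/4$. If \eqref{eq:typical} also holds for all $m\le n_i$, then (G2) follows from (T2) and the choice of $B'$. Therefore
\[ P_{M,u_i}(G(M,i))\ge\eta/2 . \]

Let $\omega\in G(M,i)$, $\tau:=\tau_M$ and $z:=u_i\sqrt\tau$. By (T2) at time $\tau-1$, we have $X_\tau^M\le\sqrt\tau\,\psi_i+C$. Lemma \ref{lem:tilt}(a) and $K_\tau^M\ge2$ give
\[
P_{M,u_i}(\omega_1^\tau)\le Ce^{z\psi_i-z^2/2}P_M(\omega_1^\tau)\le Ce^{\psi_i^2/2}e^{-(\psi_i-z)^2/2}Q(\omega_1^\tau).
\]
On the early part $z\le(\psi_i+B')/2$, so $(\psi_i-z)^2/2\ge\psi_i^2/9$. Summing over the cylinders,
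\[
\eta/2\le Ce^{\psi_i^2/2}\bigl\{Q(G^+(M,i))+e^{-\psi_i^2/9}Q(G^-(M,i))\bigr\}.
\]
It remains to sum over $M\in F_i$.
\end{proof}

We now bound the overlaps. Say that $j$ is \emph{near} $i$ if $j\ge i$ and $m_j<n_i$.

\begin{lem}\label{lem:overlap}
\begin{enumerate}[\rm(a)]
\item For each $i$, a sequence belongs to at most $C$ of the sets $G^+(M,i)$ and to at most $C\psi_i^{2d}$ of the sets $G^-(M,i)$. In particular, $W_i\le C$.
\item If $\ell\ge k+2$, then $\sum_{j\text{ near }i}W_j\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (G3),
\begin{align}
|\bS_m/m-\xi(M,u_i)|&\le Cn_i^{-1/2} &&\text{on }G^+(M,i),\text{ for }m=\lceil n_i/4\rceil,\label{eq:late}\\
|\bS_m/m-\xi(M,u_i)|&\le C\psi_i^2n_i^{-1/2} &&\text{on }G(M,i),\text{ for }m=m_i.\label{eq:early}
\end{align}
By Lemma \ref{lem:ident} with $u=u'$, the kernels in question lie in a ball of radius $Cn_i^{-1/2}$ or $C\psi_i^2n_i^{-1/2}$, respectively. They are $n_i^{-1/2}$-separated, which gives the two counts.

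(b) Let $j$ be near $i$, and put $\rho:=n_j/n_i$. By \eqref{eq:reg}, $\rho<\psi_j^3\le\rho^{1/2}\psi_i^3$. Hence $\rho\le\psi_i^6$ and $\psi_j\le\psi_i^2$. Since
\begin{equation}\label{eq:rho}
\rho\ge(1+1/\psi_j)^{j-i},
\end{equation}
we get $j-i\le C\psi_i^3$. By (a), the early parts contribute at most $C\psi_i^{3+4d}e^{-\psi_i^2/9}\le C$ to the sum.

For the late parts, fix $\omega$. Replace $i$ by the first index near $i$ at which $\omega$ lies in a late part; the later indices near $i$ are also near this one. Suppose then that $\omega\in G^+(M,i)\cap G^+(M',j)$ with $j$ near $i$. Condition (G3) applies to both sets at $m=\lceil n_i/4\rceil$, so Lemma \ref{lem:ident} gives $|u_i-u_j|\le C\rho^{1/8}n_i^{-1/2}$. On the other hand, $u_j\le\rho^{-1/3}u_i$ by \eqref{eq:reg}. Thus
\[ \psi_i(1-\rho^{-1/3})\le C\rho^{1/8}\le C\psi_i^{3/4}. \]
For large $i$ this implies $\rho\le2$, and then the first inequality gives $\rho\le1+C/\psi_i$. As $\psi_j\le2\psi_i$, \eqref{eq:rho} yields $j-i\le C$. Part (a) finishes the proof.
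\end{proof}

Take $E_M=E_M^0$ and $F_i$ of maximal size. Lemmas \ref{lem:mass} and \ref{lem:overlap}(a), with \eqref{eq:doubling}, show that for every $\ell$ a trap satisfies
\begin{equation}\label{eq:onescale}
N(\Theta,t^{-1/2})\le Ce^{\psi(t)^2/2}\qquad(t\ge1).
\end{equation}

\subsection{Adding the costs of all time scales}

It remains to show that, for long strings, $Q$ cannot use the same probability at distant time scales. We choose $E_M$ so that Reality avoids the places where probability has already been spent.

\begin{lem}\label{lem:all}
If $\ell\ge k+2$, every trap $\Theta$ satisfies $J(\Theta,\psi)<\infty$.
\end{lem}

\begin{proof}
Call a part $G^\pm(M',i)$ \emph{avoided} if it is disjoint from $E_M$ for all $M\in\bigcup_jF_j$. We claim that
\begin{equation}\label{eq:avoid}
\text{the avoided parts contribute at most $C$ to $\textstyle\sum_jW_j(\omega)$, for every $\omega$.}
\end{equation}
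Indeed, let $i$ be the first index at which $\omega$ lies in an avoided part. If $m_j\ge n_i$, the whole cylinder over $\omega_1^{m_j}$ lies in this part. Then (G1) fails at index $j$ for all $M\in F_j$, and $W_j(\omega)=0$. The other indices $j\ge i$ are near $i$, and Lemma \ref{lem:overlap}(b) applies.

\medskip
\emph{Step 1: a single kernel.} Fix $M\in\Theta$, and take $F_i=\{M\}$ and $E_M=E_M^0$. All parts are avoided, by (G2). Integrating \eqref{eq:avoid} with respect to $Q$ and using Lemma \ref{lem:mass}, we obtain
\begin{equation}\label{eq:single}
\sum_ie^{-\psi_i^2/2}<\infty .
\end{equation}

\emph{Step 2: the scales at which $\Theta$ branches.} Put
\[ \delta_i^-:=\psi_i^{-3}n_i^{-1/2},\qquad\delta_i^+:=\psi_i^6n_i^{-1/2}. \]
Call $i$ \emph{branching} if $N(\delta_i^-)>\frac32N(\delta_i^+)$. For $y\ge2$, let $p$ be the number of branching indices with $\psi_i\le y$, and let $q:=\lceil36y\log y\rceil$. If $\psi_j\le y$ and $j-i\ge q$, then $n_j/n_i\ge(1+1/y)^q\ge y^{18}$, so $\delta_j^+\le\delta_i^-$. Select every $q$th of the $p$ indices, starting with the first, and multiply their defining inequalities. If $j$ is the last one selected, \eqref{eq:doubling} and \eqref{eq:onescale} give
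\[ (3/2)^{p/q}\le N(\delta_j^-)\le Cy^{3d}e^{y^2/2}. \]
Hence $p\le Cy^4$, and so
\begin{equation}\label{eq:branch}
\sum_{i\text{ branching}}e^{-s\psi_i}<\infty\qquad\text{for every }s>0 .
\end{equation}

\emph{Step 3: the choice of $F_i$.} If $i$ is branching, let $F_i$ be an $n_i^{-1/2}$-separated set of maximal size. Otherwise, let $R\subset\Theta$ be a $\delta_i^+$-separated set of maximal size. Let $F_i$ consist of those $M'\in R$ for which
\begin{equation}\label{eq:gap}
\text{no }M\in\Theta\text{ satisfies }\delta_i^-\le|M-M'|\le\delta_i^+/3 .
\end{equation}
For each $M'\in R\setminus F_i$, add to $R$ one kernel $M$ that violates \eqref{eq:gap}. The enlarged set is $\delta_i^-$-separated, so $|R|+|R\setminus F_i|\le N(\delta_i^-)\le\frac32|R|$. Thus $|F_i|\ge|R|/2\ge N(\delta_i^-)/3$. In both cases,
\begin{equation}\label{eq:Fi}
|F_i|\ge N(n_i^{-1/2})/3 .
\end{equation}

\emph{Step 4: the choice of $E_M$.} Let $y_i:=\sqrt{\psi_i}$ if $i$ is branching, and $y_i:=\psi_i^2$ otherwise. By \eqref{eq:single} and \eqref{eq:branch}, $\sum_ie^{-sy_i^2}<\infty$ for every $s>0$. Let $E_M$ be the set of $\omega\in E_M^0$ such that
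\begin{equation}\label{eq:E}
\max_{m\le n_i}|\bS_m-m\xi(M,0)|\le y_i\sqrt{n_i}\qquad\text{for all }i\ge i_0 .
\end{equation}
By Lemma \ref{lem:tilt}(d), we can fix $i_0$ so that $P_M(E_M)\ge\eta$ for all $M\in\Theta$.

\medskip
\emph{Step 5: the avoided parts.} Let $i$ be large, $M'\in F_i$ and $M\in\Theta$.

Suppose that $i$ is branching and $\omega\in G^+(M',i)\cap E_M$. Comparing \eqref{eq:late} with \eqref{eq:E} and using Lemma \ref{lem:ident}, we get
\[ u_i\le C|\xi(M',u_i)-\xi(M,0)|\le C\sqrt{\psi_i/n_i}. \]
This is false for large $i$. So the late parts of branching indices are avoided.

Suppose that $i$ is not branching and $\omega\in G(M',i)\cap E_M$. Comparing \eqref{eq:early} with \eqref{eq:E} in the same way, we get $|M-M'|\le C\psi_i^5n_i^{-1/2}\le\delta_i^+/3$. By \eqref{eq:gap}, $|M-M'|<\delta_i^-$. Lemma \ref{lem:tilt}(c) and \eqref{eq:E} now give
\[ K_m^{M'}\le e^{C/\psi_i}K_m^M\le e^{C/\psi_i}(2-\varepsilon)<2\qquad(|x|\le m\le n_i), \]
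which contradicts (G2). So both parts of the other indices are avoided.

Only the early parts of branching indices remain. By Lemma \ref{lem:overlap}(a) and \eqref{eq:branch}, they contribute at most
\[ C\sum_{i\text{ branching}}\psi_i^{2d}e^{-\psi_i^2/9}<\infty \]
to $\sum_iW_i$. With \eqref{eq:avoid}, this shows that $\sum_iW_i$, taken over large $i$, is a bounded function. Integrate it with respect to $Q$, and apply Lemma \ref{lem:mass}, \eqref{eq:Fi} and \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
For sufficiency, mix the codes that Lemma \ref{lem:suff} provides for the sets $\Theta_p$. For necessity, intersect $\Theta$ with the traps of Lemma \ref{lem:trap} and apply Lemma \ref{lem:all}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Lemma \ref{lem:critical} shows that \eqref{eq:short} is sufficient. Since $N(\cM_k,t^{-1/2})\le Ct^{d/2}$, Lemma \ref{lem:suff} shows that \eqref{eq:long} is sufficient.

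Conversely, let $\Theta$ be a trap for some code. The closed $\delta$-balls around a maximal $\delta$-separated subset cover the closure of $\Theta$. If this closure has positive measure, then $N(\Theta,\delta)\ge c\delta^{-d}$. In that case \eqref{eq:onescale} implies \eqref{eq:short}, and for $\ell\ge k+2$ Lemma \ref{lem:all} implies \eqref{eq:long}. So if the relevant condition fails, the closure of every trap is null, and hence nowhere dense. Lemma \ref{lem:trap} completes the proof.
\end{proof}

%==================================================================
\section{Applications}
%==================================================================

\subsection{All strings and all orders}

Theorem \ref{thm:NF} uses one code for all $k$ and all strings. Its quantitative form is as follows.

\begin{prop}\label{prop:all}
There is one code with the following property. For every $k\ge0$, $M\in\cM_k$ and nonempty string $a$, bounded capital implies, with $d=A^k(A-1)$,
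\begin{align*}
(X_n^M)^2/n-d\log n&\longrightarrow-\infty &&\text{if }|a|\le k+1,\\
\limsup_{n\to\infty}\frac{(X_n^M)^2/n-d\log n}{\log\log n}&\le3 &&\text{if }|a|\ge k+2 .
\end{align*}
Even for one order $k$ and one string $a$, no code guarantees against all of $\cM_k$ a prescribed speed of divergence in the first line, or a constant smaller than $3$ in the second.
\end{prop}

\begin{proof}
Over all pairs $(k,a)$, mix the codes of Lemma \ref{lem:critical} for short strings and codes that force $\psi(t)^2=d\log t+3\log\log t+3\log\log\log t$ for long strings. For the last assertion, apply Theorem \ref{thm:full} to $\psi(t)^2=d\log t-g(t)$, with $g\to\infty$ arbitrarily slowly, and to $\psi(t)^2=d\log t+s\log\log t$ with $s<3$.
\end{proof}

\subsection{The Lynch--Davisson code}

Let $A=2$ and $k=0$, and let $a$ be a single letter with announced probability $p$. This is also the Szil\'ard engine game of \cite{NF}, where $p$ is determined by the position of the partition. The Lynch--Davisson strategy of \cite[Appendix C]{NF} uses the code
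\[ Q(\omega_1^n)=\frac{S_n(a)!\,(n-S_n(a))!}{(n+1)!}. \]
By Stirling's formula, $2\log K_n^M=(X_n^M)^2/n-\log n+O(1)$ whenever $X_n^M=O(\sqrt{n\log n})$; see \cite{KTT}. Reality can play so that
\[ S_n(a)=\bigl\lfloor np+\sqrt{p(1-p)\,n\log n}\bigr\rfloor+1 \]
for all large $n$. The capital then stays bounded, although $X_n^M>\sqrt{n\log n}$.

So this code does not force $\sqrt{\log t}$ against any $p$, while the code of Lemma \ref{lem:critical} forces $\sqrt{\log t-C}$ for all $C$ and $p$. By Theorem \ref{thm:full}, no code forces an envelope with $\liminf_t(\psi(t)^2-\log t)=-\infty$ against a set of $p$ of positive measure. This is the entire room for improvement of the rate.

\subsection{Dimension}

The packing dimension of a nonempty bounded set is given by \cite[Chapter 5]{Mat}
\[
\dim_{\rm P}\Theta=\inf_{\Theta=\bigcup_p\Theta_p}\ \sup_p\ \limsup_{\delta\to0}\frac{\log N(\Theta_p,\delta)}{\log(1/\delta)},
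\]
where the infimum is over countable decompositions into nonempty sets. Define $\dim_{\log}\Theta$ in the same way with $\log\log(1/\delta)$ in the denominator. Both quantities have a game-theoretic meaning.

\begin{prop}\label{prop:dim}
Let $\Theta\subset\cM_k$ be nonempty, and let $\gamma\ge0$ be finite.
\begin{enumerate}[\rm(a)]
\item For any $\ell$, there is a code for which bounded capital against any $M\in\Theta$ implies $\limsup_n(X_n^M)^2/(n\log n)\le\gamma$ if and only if $\gamma\ge\dim_{\rm P}\Theta$.
\item For $\ell\ge k+2$, there is a code for which bounded capital against any $M\in\Theta$ implies $\limsup_n(X_n^M)^2/(2n\log\log n)\le\gamma$ if and only if $\gamma\ge1+\dim_{\log}\Theta$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By mixing, such a code exists if and only if $\psi(t)=\sqrt{s\log t}$ can be forced against all of $\Theta$ for every $s>\gamma$. If $s>\dim_{\rm P}\Theta$, then for some $s'<s$ the set $\Theta$ is a countable union of sets with $N(\Theta_p,t^{-1/2})=O(t^{s'/2})$. These have $J(\Theta_p,\psi)<\infty$, and Lemma \ref{lem:suff} applies. Conversely, if $\psi$ can be forced, Lemma \ref{lem:trap} and \eqref{eq:onescale} give $\dim_{\rm P}\Theta\le s$.

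(b) Use $\psi(t)=\sqrt{2s\log\log t}$ instead. Substituting $y=\log t$, we see that $J(\Theta_p,\psi)$ is finite if and only if
\[ \int^\infty N(\Theta_p,e^{-y/2})\,y^{-s}\sqrt{\log y}\;dy<\infty . \]
This holds if $N(\Theta_p,e^{-y/2})=O(y^{s'})$ for some $s'<s-1$. Conversely, it implies $N(\Theta_p,e^{-y/2})=O(y^{s-1})$, by integration over $[y,2y]$. Now apply Theorem \ref{thm:test}.
\end{proof}

In particular, no code forces the upper half of the law of the iterated logarithm against a class of positive packing dimension. Some uncountable classes do allow it. An example is the set of coins with biases $\frac13+\sum_{j\ge1}e_j2^{-2^{j^2}}$, $e_j\in\{0,1\}$, for which $\dim_{\log}=0$.

%==================================================================
\section{Concluding remarks}
%==================================================================

We have determined the envelopes that one code can force against all positive Markov kernels of a given order. For strings of length at least $k+2$, we have done the same for every class of such kernels. The lower bounds hold for arbitrary probability assignments, so no better compression algorithm can overcome them.

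Two questions remain. For strings of length at most $k+1$ and a general class $\Theta$, we know the leading constant from Proposition \ref{prop:dim}(a), but not an exact criterion. Condition \eqref{eq:short} shows that it cannot be the test of Theorem \ref{thm:test}. Also, our codes are infinite mixtures, and we make no claim about the cost of evaluating them. It would be useful to attain Proposition \ref{prop:all} with a rule as simple as incremental parsing.

%==================================================================
\appendix
\section{Proofs of the lemmas in Section 2}\label{app}
%==================================================================

The matrix whose Perron eigenvalue is $e^{\Lambda}$ in \eqref{eq:tilt} is primitive. Hence $\Lambda$, the normalized eigenvector $v$, the kernel $L_h$ and its stationary distribution are analytic in $(L,h)$. At $h=0$ we have $\Lambda=0$, and $v$ is constant. We use the standard identities \cite[Chapter 4]{PP}
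\[ \partial_h\Lambda(M,h)=P_{M_h}(a),\qquad\partial_h^2\Lambda(M,0)=\sigma_M^2, \]
and the fact, from the same source, that $\sigma_M=0$ only if $f$ has the same mean on all periodic sequences. Its mean is positive on $aaa\cdots$ and zero on $bbb\cdots$ for any letter $b\ne a_1$. So $\sigma_M$ is positive and analytic in $M$. Enlarging $\Theta$, we may assume that it is compact and convex. Throughout, $h=u/\sigma_M$.

\subsection{Proof of Lemma \ref{lem:tilt}}

(a) The factors $v$ in \eqref{eq:tilt} telescope along $\omega_1^n$. The remaining boundary factors and the ratio of the initial distributions are $e^{O(|h|)}$, and $\langle\bS_n,f\rangle=S_n(a)+O(1)$. Hence
\[ \log\frac{P_{M,u}(\omega_1^n)}{P_M(\omega_1^n)}=hS_n(a)-n\Lambda(M,h)+O(|h|). \]
Substitute $\Lambda(M,h)=hP_M(a)+h^2\sigma_M^2/2+O(|h|^3)$.

(b) The function is a sum of at most $n$ terms, each taken from a fixed finite family of smooth functions of $(M,u)$.

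(c) Let $\phi(sb):=\log\{M'(b\mid s)/M(b\mid s)\}$, so that $|\phi|\le C|M-M'|$. The log-likelihood ratio equals
\[ \langle\bS_n-n\xi(M,0),\phi\rangle+n\langle\xi(M,0),\phi\rangle+O(|M-M'|). \]
The number $-\langle\xi(M,0),\phi\rangle$ is an average of Kullback--Leibler divergences between rows of $M$ and $M'$. It is therefore $O(|M-M'|^2)$.

(d) Under $P_{M,u}$, the successive overlapping blocks of length $r+1$ form a Markov chain. Its transition matrix $\Pi$ has all entries of $\Pi^{r+1}$ at least $c$. For a block $w$, the function $g:=\sum_{j\ge0}\Pi^j(\one_w-P_{M,u}(w))$ is thus bounded by $C$, and $g-\Pi g=\one_w-P_{M,u}(w)$. Consequently $S_m(w)-mP_{M,u}(w)$ is within $C$ of a martingale that starts at $0$ and has increments bounded by $C$. Apply the maximal Azuma--Hoeffding inequality for each $w$.

(e) We have $S_n(a)=\langle\bS_n,f\rangle+O(1)$ and
\[ \langle\xi(M,u),f\rangle=\partial_h\Lambda(M,h)=P_M(a)+\sigma_Mu+O(u^2), \]
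which give the claim. \qed

\subsection{Proof of Lemma \ref{lem:ident}}

Write $\xi,h$ and $\xi',h'$ for the quantities attached to $(M,u)$ and $(M',u')$. For $|u|,|u'|\le1$, the vectors $\xi,\xi'$ lie in a fixed compact convex set of positive vectors. The tilted kernel is a smooth function of $\xi$, namely $M_h(b\mid s)=\xi(sb)/\sum_{b'}\xi(sb')$. The uniqueness in \eqref{eq:tilt} gives $M=(M_h)_{-h}$. Therefore
\begin{equation}\label{eq:inverse}
|M-M'|\le C(|\xi-\xi'|+|h-h'|).
\end{equation}
If $u=u'$, then $|h-h'|\le Cu_0|M-M'|$, and the claim follows for small $u_0$.

Now let $\ell\ge k+2$, so that $r+1=\ell$. Write $a=b_1wb_2$ with letters $b_1,b_2$, and choose letters $b_1'\ne b_1$ and $b_2'\ne b_2$. Since $|w|\ge k$, we have $M(\,\cdot\mid b_1w)=M(\,\cdot\mid b_1'w)$. By \eqref{eq:tilt}, all factors except $e^h$ cancel in the cross ratio
\[ \frac{\xi(b_1wb_2)\,\xi(b_1'wb_2')}{\xi(b_1'wb_2)\,\xi(b_1wb_2')}=e^h . \]
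Hence $|h-h'|\le C|\xi-\xi'|$. The claim follows from \eqref{eq:inverse} and $u=h\sigma_M$. \qed

\end{document}
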